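# A single-step HSS method for families of shifted non-Hermitian positive definite systems and its optimal complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-step HSS (SHSS) method solves a positive definite system with matrix $A=H+S$ by solves with the shifted Hermitian part $H$ and products with the skew-Hermitian part $S$. We show that one sequence of such steps can serve $N$ systems $(A+z_jI)x_j=b$, and we determine the order of the least possible worst-case cost. Assume that $x^*Hx\ge\lambda>0$ and $|x^*Sx|\le\sigma(x^*Hx/\lambda)^p$ for unit vectors $x$, where $0\le p\le1$, and put $\kappa=\sigma/\lambda$. For nonnegative shifts, $O\big(N/\ln(1+N^{1-p}/\kappa)\big)$ products per digit suffice. For any $N$ distinct shifts in $[0,\lambda]$, this order is necessary at high accuracy and in unrestricted dimension, even for randomized algorithms that know $H$ and access $S$ through products. Thus, when $N^{1-p}\le\kappa$, the family costs about $N^p$ single systems. The same law holds in this range for complex shifts in a half-strip. If $p=0$, the shifts are nonnegative and $\sum_j(\lambda+z_j)\le\sigma/2$, then all systems converge simultaneously, each with the best worst-case factor attainable for it alone.

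**Keywords:** Non-Hermitian matrix; Shifted linear systems; SHSS method; Convergence; Lower bound

## 1. Introduction

Frequency sweeps, implicit time integrators and rational approximations of matrix functions lead to families of linear systems

$$(A+z_jI)x_j=b,\qquad j=1,\dots,N. \tag{1.1}$$

Throughout, the shifts $z_j$ are distinct and $\operatorname{Re}z_j\ge0$. We write $A=H+S$, with $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. For $\lambda,\sigma>0$ and $0\le p\le1$, let $\mathcal C_p$ be the class of complex matrices of any order such that

$$x^*Hx\ge\lambda,\qquad |x^*Sx|\le\sigma\,(x^*Hx/\lambda)^p\qquad\text{whenever }\|x\|_2=1. \tag{1.2}$$

Put $\kappa=\sigma/\lambda$. The second inequality means $\|S\|_2\le\sigma$ if $p=0$, and $\rho(H^{-1}S)\le\kappa$ if $p=1$. Convection–diffusion problems give $p=\frac12$ (see Section 4).

For one system $Ax=b$, the HSS method of Bai, Golub and Ng [1] alternates between solves with $\alpha I+H$ and $\alpha I+S$. Li and Wu [2] dispensed with the second, harder solve by using the SHSS iteration

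$$(\alpha I+H)x^{(k+1)}=(\alpha I-S)x^{(k)}+b. \tag{1.3}$$

On $\mathcal C_0$ they bounded its convergence factor by $\sqrt{\alpha^2+\sigma^2}/(\alpha+\lambda)$. The Concus–Golub–Widlund (CGW) method [3,4] uses the same kind of operations and has factor at most $\kappa/(1+\sqrt{1+\kappa^2})$; see [5] for recent work.

Applying these methods to each system in (1.1) multiplies the bound on the work by $N$. Unpreconditioned Krylov methods can share one basis among all shifts [6,7], but a preconditioner such as $\alpha I+H$ destroys the shift invariance on which they rely. Known remedies include polynomial preconditioners [7], shift-and-invert preconditioners [8,9], which here require non-Hermitian solves, and seed projection [10], which allows general preconditioners but does not guarantee convergence of all systems in one run. The multi-frequency WaveHoltz method [11] extracts several Helmholtz solutions from one time integration and is close in spirit to the method below. Matrix–vector lower bounds for one system are given in [12]. To our knowledge, it has not been determined how far the Hermitian solves in (1.3) can be shared among shifts.

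We share them by assigning a different point of the unit disc $\mathbb D$ to each shift. Put

$$H_0=H-\lambda I,\qquad u_j=\lambda+z_j,\qquad U=\sum_{j=1}^N\operatorname{Re}u_j .$$

**The multi-shift SHSS method.** Choose points $w_1,\dots,w_N\in\mathbb D$ and rational functions $a,c,d$, analytic in $\mathbb D$, with real Taylor coefficients $a_i,c_i,d_i$ such that $c_0=0$ and $a_0,d_0>0$. Solve $(a_0I+d_0H_0)y^{(0)}=b$, and for $k=1,2,\dots$ solve

$$(a_0I+d_0H_0)\,y^{(k)}=-\sum_{i=1}^k(a_iI+d_iH_0+c_iS)\,y^{(k-i)}. \tag{1.4}$$

The approximations are $x_j^{(k)}=c(w_j)\sum_{i=0}^kw_j^i\,y^{(i)}$.

A step takes one solve with a fixed Hermitian positive definite matrix and one product with each of $S$ and $H$. Our functions have degree $O(N)$, so the sums are updated by recurrences on $O(N)$ vectors.

We prove that the number of products per digit is governed by

$$\Phi=\frac{N}{\ln(1+N^{1-p}/\kappa)},\qquad \kappa N^p\le\Phi\le\kappa N^p+N. \tag{1.5}$$

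Section 2 gives the upper bound $O(\Phi)$ for nonnegative shifts, and $O(\kappa N^p+N)$ for complex shifts with $|\operatorname{Im}z_j|\le5\sigma$. Section 3 shows that, when all $|z_j|\le\lambda$, no algorithm that accesses $S$ through products improves on the order $\Phi$ over $\mathcal C_p$ at high accuracy. For $p=0$ it also identifies a range in which (1.4) has exactly the optimal rate.

The use of generating functions follows the summability approach to iterations [13]. Our choices of $a$ and $c$ are suggested by implicit–explicit time stepping [14]. The simulation of adaptive queries by Gaussian vectors in Lemma 3.1 adapts an idea from [12,15].

## 2. Convergence analysis

Write $\operatorname{Re}X=\frac12(X+X^*)$ for a matrix $X$. For distinct $w_1,\dots,w_N\in\mathbb D$, let

$$\Sigma=\big[(1-w_i\bar w_j)^{-1}\big]\succ0,\qquad W=\Sigma^{-1/2}\operatorname{diag}(w_j)\,\Sigma^{1/2}.$$

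Pick's theorem [16, Chapter I] states that given values $f_j$ are taken at the $w_j$ by an analytic function with nonnegative real part in $\mathbb D$ if and only if $[(f_i+\bar f_j)/(1-w_i\bar w_j)]\succeq0$. The interpolant can then be chosen rational of degree at most $N$. If $f_j=f(w_j)$ for an analytic $f$, this condition reads $\operatorname{Re}f(W)\succeq0$.

For $T\ge\lambda$ put $\sigma_T=\sigma(T/\lambda)^p$. Since $(\lambda+h)^p\le T^p(1+h/T)$ for $h\ge0$, (1.2) gives

$$|x^*Sx|\le\sigma_T\,(1+x^*H_0x/T)\qquad(\|x\|_2=1). \tag{2.1}$$

**Lemma 2.1.** *Let the $w_j\in\mathbb D$ be distinct and closed under conjugation, and let $T\ge\lambda$. Let $a,c$ be real rational functions, analytic in $\mathbb D$, with $c(0)=0<a(0)$. Suppose that*

$$\operatorname{Re}a\ge\sigma_T|\operatorname{Im}c|\ \text{ in }\mathbb D,\qquad a(w_j)=u_jc(w_j),\qquad \operatorname{Re}c(W)\succeq\frac1T\sum_j\operatorname{Re}a(w_j)\,I. \tag{2.2}$$

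*Then there is a real rational $d$, analytic in $\mathbb D$, of degree at most $\deg a+2N$ and with $d_0>0$, such that for every $A\in\mathcal C_p$,*

$$\|x_j-x_j^{(k)}\|_2\le\frac{2|c(w_j)|}{a_0(1-|w_j|)}\,|w_j|^{k+1}\|b\|_2 . \tag{2.3}$$

**Proof.** By Pick's theorem $\operatorname{Re}a(W)\succeq0$, and the trace of this matrix is $\sum_j\operatorname{Re}a(w_j)$. Hence $\operatorname{Re}(c-a/T)(W)\succeq0$. So $c-a/T$ has a rational interpolant $f$ at the $w_j$ with $\operatorname{Re}f\ge0$ in $\mathbb D$. Set

$$d(w)=a(w)/T+\tfrac12\big(f(w)+\overline{f(\bar w)}\big).$$

Then $d$ is real, $d(w_j)=c(w_j)$, and $\operatorname{Re}d\ge\operatorname{Re}a/T$.

Let $F(w)=a(w)I+d(w)H_0+c(w)S$. For a unit vector $x$, (2.1) and (2.2) give

$$\operatorname{Re}\,x^*F(w)x\ge(1+x^*H_0x/T)\big(\operatorname{Re}a(w)-\sigma_T|\operatorname{Im}c(w)|\big)\ge0.$$

The left side is harmonic and positive at $0$, so it is positive in $\mathbb D$. Thus $F(w)^{-1}=\sum_kC_kw^k$ is analytic in $\mathbb D$ and has positive definite Hermitian part. For $k\ge1$ and $0<r<1$,

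$$r^kC_k=\frac1\pi\int_0^{2\pi}e^{-ik\theta}\operatorname{Re}\big(F(re^{i\theta})^{-1}\big)\,d\theta,\qquad 2C_0=\frac1\pi\int_0^{2\pi}\operatorname{Re}\big(F(re^{i\theta})^{-1}\big)\,d\theta .$$

The Cauchy–Schwarz inequality and $r\to1$ yield $\|C_k\|_2\le2\|C_0\|_2\le2/a_0$.

By (1.4), $y^{(k)}=C_kb$. Also $F(w_j)=c(w_j)(A+z_jI)$, so $x_j=c(w_j)\sum_{i\ge0}w_j^iy^{(i)}$. Summing the tail gives (2.3). □

The next theorem supplies two choices of parameters.

**Theorem 2.1.** *In each of the following cases there are $a,c,d$ of degree $O(N)$ such that, for every $A\in\mathcal C_p$,*

$$\|x_j-x_j^{(k)}\|_2\le\frac{4\,|w_j|^{k+1}}{\operatorname{Re}u_j}\,\|b\|_2\qquad(1\le j\le N,\ k\ge0). \tag{2.4}$$

(i) *The shifts are closed under conjugation, and*

$$\tau\ge\max\Big\{2\max_j|u_j|,\ 2U,\ \sigma(6U/\lambda)^p\Big\},\qquad w_j=\frac{\tau}{u_j+\sqrt{u_j^2+\tau^2}}.$$

*In this case $\ln(1/|w_j|)\ge\operatorname{arcsinh}(\operatorname{Re}u_j/\tau)$.*

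(ii) *The shifts are real, and*

$$\tau>\max_ju_j,\qquad \tau\prod_j(1-u_j/\tau)\ge2\sigma(U/\lambda)^p,\qquad w_j=1-u_j/\tau .$$

**Proof.** (i) Take $T=6U$ and

$$a(w)=\tau\,\frac{1-w^2}{1+w^2},\qquad c(w)=\frac{2w}{1+w^2}.$$

The functions $a\pm i\tau c=\tau(1\pm iw)/(1\mp iw)$ have positive real part, and $\tau\ge\sigma_T$. This gives the first condition in (2.2). The second follows from $u_j=\frac\tau2(w_j^{-1}-w_j)$.

For the third, use the variable $s=(1-w)/(1+w)$, in which $a=2\tau s/(1+s^2)$ and $c=(1-s^2)/(1+s^2)$. The nodes become $s_j=u_j/(\tau+\sqrt{\tau^2+u_j^2})$, so $|s_j|\le2-\sqrt3<0.27$. Moreover,

$$\operatorname{Re}u_j=2\tau\,\frac{1-|s_j|^2}{|1-s_j^2|^2}\operatorname{Re}s_j,\qquad \operatorname{Re}a(w_j)=2\tau\,\frac{1+|s_j|^2}{|1+s_j^2|^2}\operatorname{Re}s_j. \tag{2.5}$$

Hence $0<\operatorname{Re}s_j\le0.63\operatorname{Re}u_j/\tau$, $|w_j|<1$, and $\operatorname{Re}a(w_j)\le1.6\operatorname{Re}u_j$.

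Let $Z=s(W)$. By Pick's theorem $\operatorname{Re}Z\succeq0$, and its trace is $\sum_j\operatorname{Re}s_j\le0.315$. In a Schur basis, $Z=i\operatorname{diag}(\operatorname{Im}s_j)+R$, where $R$ is triangular with real diagonal. Then

$$\|R\|_F\le\sqrt2\,\|\operatorname{Re}Z\|_F\le0.315\sqrt2 .$$

Thus $\|Z\|_2<0.72$, and $X=Z^2$ has norm less than $0.52$. Consequently

$$\operatorname{Re}c(W)=(I+X^*)^{-1}(I-X^*X)(I+X)^{-1}\succeq\frac{1-\|X\|_2}{1+\|X\|_2}\,I\succeq0.3\,I.$$

Since $1.6U/T<0.3$, Lemma 2.1 applies.

By (2.5) and $1-|w_j|\ge\frac12(1-|w_j|^2)=2\operatorname{Re}s_j/|1+s_j|^2$, the constant in (2.3) is at most

$$\frac{2|1+s_j|^2(1-|s_j|^2)}{|1-s_j^4|\operatorname{Re}u_j}\le\frac{2(1+|s_j|)^2}{(1+|s_j|^2)\operatorname{Re}u_j}\le\frac4{\operatorname{Re}u_j}.$$

The bound on $|w_j|$ follows from $\operatorname{Re}u_j\le\frac\tau2(|w_j|^{-1}-|w_j|)$.

(ii) Take $T=U$ and

$$a(w)=\tau(1-w),\qquad c(w)=1-(1-w)^2\,\frac{B(w)}{B(0)},\qquad B(w)=\prod_j\frac{w_j-w}{1-w_jw}.$$

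On $|w|=1$ we have $\operatorname{Re}a=\frac\tau2|1-w|^2$ and $|\operatorname{Im}c|\le|1-w|^2/B(0)$. Since $\tau B(0)\ge2\sigma_T$, the harmonic functions $\operatorname{Re}a\pm\sigma_T\operatorname{Im}c$ are nonnegative on the circle, and hence in $\mathbb D$. Also $a(w_j)=u_j$ and $c(w_j)=1$, so $c(W)=I$. Thus (2.2) holds, and the constant in (2.3) equals $2/u_j$. □

We say that (1.1) is solved *to accuracy* $\varepsilon\in(0,1)$ if the computed vectors satisfy $\|\tilde x_j-x_j\|_2\le\varepsilon\|b\|_2/\lambda$ for all $j$. Grouping shifts of comparable real part gives the following bounds.

**Corollary 2.1.** *For $A\in\mathcal C_p$, the family (1.1) can be solved to accuracy $\varepsilon$ with at most*

(i) *$16\,\Phi\ln(4/\varepsilon)$ products with $S$, if the shifts are real;*

(ii) *$88(\kappa N^p+N)\ln(4/\varepsilon)$ products with $S$, if all $|\operatorname{Im}z_j|\le5\sigma$, or if $p=0$.*

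*All solves are with Hermitian positive definite matrices $\alpha I+H$. Their number exceeds the number of products by at most $N$.*

**Proof.** Scale so that $\lambda=1$ and $\sigma=\kappa$. A run that satisfies (2.4) with all $|w_j|\le e^{-1/\beta}$ needs at most $\beta\ln(4/\varepsilon)$ products, and one more solve than products. We call $\beta$ its cost.

For $l\ge0$ put $v=2^l$, and let group $l$ contain the $N_l$ shifts with $v\le\operatorname{Re}u_j<2v$. Empty groups are ignored. Hölder's inequality gives

$$\sum_lN_l^p\,2^{-l(1-p)}\le2^{1-p}N^p. \tag{2.6}$$

(i) The logarithmic mean

$$\phi(\nu,K)=\frac{\nu}{\ln(1+\nu/K)}=\int_0^1K^{1-t}(K+\nu)^t\,dt$$

is increasing, concave and homogeneous of degree one, and hence superadditive. It also satisfies $\phi(\nu,K)\ge K\sqrt{1+\nu/K}$. Put $K_l=\kappa(2N_lv)^p/v$ and $\phi_l=\phi(N_l,K_l)$.

Suppose that $\phi_l\ge\frac12$, and take $\tau=8v\phi_l\ge4v$. With the product taken over the group,

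$$\tau\prod_j(1-u_j/\tau)\ge\tau e^{-4N_lv/\tau}=\tau(1+N_l/K_l)^{-1/2}\ge8vK_l .$$

So Theorem 2.1(ii) applies to the group, at cost at most $8\phi_l$.

Suppose that $\phi_l<\frac12$. Then $1/K_l>(e^{2N_l}-1)/N_l\ge2+2N_l$, so $K_l<\frac14$ and $1+N_l/K_l\le K_l^{-2}$. Treat each shift separately by Lemma 2.1, with $T=u_j$, $a\equiv\sigma_T$, $c(w)=w$ and $w_j=\sigma_T/u_j\le K_l$. Then (2.4) holds, and the total cost of the group is at most $N_l/\ln(1/K_l)\le2\phi_l$.

By (2.6), $\sum_lK_l\le2\kappa N^p$. Therefore $8\sum_l\phi_l\le8\phi(N,2\kappa N^p)\le16\Phi$.

(ii) First let all $|\operatorname{Im}z_j|\le5\kappa$. Adjoin the conjugate shifts, which at most doubles their number. Apply Theorem 2.1(i) to group $l$ with

$$\tau=4N_lv+10\kappa+\kappa(12N_lv)^p.$$

The cost is at most $1/\operatorname{arcsinh}(v/\tau)\le2\tau/v$. By (2.6), with $2N$ in place of $N$, these costs sum to at most $16N+88\kappa N^p$.

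It remains to treat a shift with $|\operatorname{Im}z_j|>5\kappa$ when $p=0$. Put $\theta=\arg u_j$, $\omega=e^{-i\theta/2}\cos(\theta/2)$ and $P=H_0+|u_j|I$. The normal matrix $P^{-1}(H_0+u_jI)$ has its spectrum on the segment from $1$ to $e^{i\theta}$. Hence

$$\|I-\omega P^{-1}(A+z_jI)\|_2\le|\sin(\theta/2)|+\tfrac15<0.91.$$

The corresponding Richardson iteration, started at zero, has cost at most $11$ for each such shift. □

## 3. Optimality analysis

We now consider every algorithm that is given $H$, $b$, the shifts and the class parameters, and that learns about $S$ only through products $Sv$. The vectors $v$ may be chosen adaptively and at random. All other measurable computation, including the application of any function of $H$, is free.

Let $m(\varepsilon)$ be the least number of products with which such an algorithm attains accuracy $\varepsilon$ with probability at least $\frac12$, for every $A\in\mathcal C_p$ and every $b$.

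**Theorem 3.1.** (i) *There is an absolute constant $c_*>0$ such that, for every $p\in[0,1]$ and any $N$ distinct shifts with $\operatorname{Re}z_j\ge0$ and $|z_j|\le\lambda$,*

$$\liminf_{\varepsilon\to0}\frac{m(\varepsilon)}{\ln(1/\varepsilon)}\ge c_*\Phi .$$

(ii) *Let $p=0$, let the shifts be closed under conjugation, and let $\max_j|u_j|\le\sigma/2$ and $U\le\sigma/2$. Put $\rho_j=\sigma/\big|u_j+\sqrt{u_j^2+\sigma^2}\big|$. Then*

$$\lim_{\varepsilon\to0}\frac{m(\varepsilon)}{\ln(1/\varepsilon)}=\max_j\frac1{\ln(1/\rho_j)} .$$

*One run of (1.4) gives the factor $\rho_j$ for system $j$, for all $j$ at once. Solving system $j$ alone already requires $(1-o(1))\ln(1/\varepsilon)/\ln(1/\rho_j)$ products.*

The proof rests on two lemmas. The first reduces lower bounds to an eigenvalue assignment problem. Let $g(t)=\ln\max_\pm|t\pm\sqrt{t^2-1}|$. We use two classical facts [17] about a polynomial $P$ of degree at most $D$:

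- Bernstein's inequality gives $|P(t)|\le e^{Dg(t)}\max_{[-1,1]}|P|$ for all $t\in\mathbb C$.
- The maximum of $|P|$ on $[-1,1]$ is at most $2D+1$ times its maximum at the $D+1$ Chebyshev nodes.

**Lemma 3.1.** *Let $H$ be Hermitian and $S_0,\dots,S_\ell$ skew-Hermitian, all of order $n$, and put $S(t)=S_0+\sum_{k=1}^\ell t_kS_k$. Suppose that $H+S(t)\in\mathcal C_p$ for all $t\in[-1,1]^\ell$, and that $-z_1,\dots,-z_N$ are eigenvalues of $H+S(t^0)$ for some $t^0\in\mathbb C^\ell$. Then*

$$\liminf_{\varepsilon\to0}\frac{m(\varepsilon)}{\ln(1/\varepsilon)}\ge\frac N\gamma,\qquad\gamma=\sum_{k=1}^\ell\operatorname{rank}(S_k)\,g(t_k^0).$$

**Proof.** Take an algorithm with $m=m(\varepsilon)$ products. Put $M=m+N$ and $D=nM$. Let $\mathcal G\subset[-1,1]^\ell$ be the tensor grid with $D+1$ Chebyshev nodes in each variable.

*Step 1: a random instance.* Let $(\hat H,\hat S)$ be the direct sum of $n$ copies of $(H,S(t))$ for each $t\in\mathcal G$, and let $\hat n$ be its order. For each $t$, let the vector $b_0$ contain the $n$ coordinate vectors, one in each copy. Thus $\|b_0\|_2^2=n|\mathcal G|$.

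Let $\hat H$ and $\hat S$ act by left multiplication on $\mathcal Y=\mathbb C^{\hat n\times L}$, with the Frobenius norm, and put $b=(b_0,0,\dots,0)$. Let $V$ be Haar distributed among the unitary maps of $\mathcal Y$ that commute with $\hat H$ and fix $b$. The region defined by (1.2) is convex, so $\mathcal C_p$ is closed under direct sums. Hence $\hat H+V\hat SV^*\in\mathcal C_p$. Run the algorithm on this matrix. Denote its queries by $v_1,\dots,v_m$ and its outputs by $v_{m+1},\dots,v_M$.

We draw $V$ gradually, using independent standard complex Gaussian matrices $G_1,\dots,G_M\in\mathcal Y$. At each stage $V$ has been drawn on an $\hat H$-invariant subspace $\mathcal K$, initially the one generated by $b$. Conditionally on this, in each eigenspace of $\hat H$, it maps the orthogonal complement of $\mathcal K$ onto that of $V\mathcal K$ by an independent uniformly random isometry.

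When $v_k$ is presented, the part of each eigencomponent of $V^*v_k$ orthogonal to $\mathcal K$ is therefore uniform on a sphere. We draw it as a multiple of the projection of $G_k$ onto the corresponding complement. This projection is an eigencomponent of $G_k$ minus a vector of $\mathcal K$. We adjoin these vectors to $\mathcal K$. If $k\le m$, we also adjoin the eigencomponents of $y_k=\hat SV^*v_k$, draw $V$ on them, and return $Vy_k$.

By induction, $V^*v_k$ lies in the $\hat H$-invariant subspace generated by $y_0=b$, the previously formed $y_i$, and $G_1,\dots,G_k$. So there are random polynomials $f_{ki},g_{ki}$ with

$$V^*v_k=\sum_{i=0}^{\min(k-1,m)}f_{ki}(\hat H)y_i+\sum_{i=1}^kg_{ki}(\hat H)G_i .$$

For each realization, define matrix polynomials in $t$ by

$$Y_0=I,\qquad P_k(t)=\sum_{i=0}^{\min(k-1,m)}f_{ki}(H)Y_i(t),\qquad Y_k(t)=S(t)P_k(t)\quad(1\le k\le M). \tag{3.1}$$

Stack the $G_i$ vertically into a matrix $G$. Then $V^*v_k=\hat P_kb+J_kG$ for some matrix $J_k$, where $\hat P_k$ is the corresponding direct sum of the $P_k(t)$.

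Write $G=(G',G'')$, where $G'$ is the first column. By the law of large numbers, for large $L$ we have $G'G'^*\preceq G''G''^*$ with probability greater than $\frac12$. Fix a realization in which this holds and the algorithm succeeds. Then $\|JG'\|_2\le\|JG''\|_F$ for every $J$.

Put $\Delta_j(t)=P_{m+j}(t)-(H+S(t)+z_jI)^{-1}$. The squared error in system $j$ is

$$\|\hat\Delta_jb_0+J_{m+j}G'\|_2^2+\|J_{m+j}G''\|_F^2\ge\tfrac12\|\hat\Delta_jb_0\|_2^2=\tfrac12\sum_{t\in\mathcal G}\|\Delta_j(t)\|_F^2 .$$

It follows that

$$\|\Delta_j(t)\|_F\le\sqrt{2n|\mathcal G|}\;\varepsilon/\lambda\qquad(t\in\mathcal G,\ 1\le j\le N). \tag{3.2}$$

*Step 2: a determinant of low degree.* Let $l_j^*$ be a left eigenvector of $H+S(t^0)$ for $-z_j$. These vectors are linearly independent, so there are $r_1,\dots,r_N$ with $l_j^*r_i=\delta_{ij}$. Define

$$R_j(t)=I-(H+S(t)+z_jI)P_{m+j}(t),\qquad Q(t)=\big[l_j^*R_j(t)r_i\big]_{j,i=1}^N .$$

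Then $Q(t^0)=I$. By (3.2), $|\det Q|\le(C|\mathcal G|^{1/2}\varepsilon)^N$ on $\mathcal G$, where $C$ is independent of $\varepsilon$.

Stack $Y_0,\dots,Y_M$ into a block column $Y$. Equations (3.1) have the form

$$(I-\mathcal S(t)\mathcal F)\,Y=(I,0,\dots,0)^T,\qquad\mathcal S(t)=\operatorname{diag}(0,S(t),\dots,S(t)),$$

where $\mathcal F$ is constant and strictly block lower triangular. Also $R_j=Y_0-(H+z_jI)P_{m+j}-Y_{m+j}$ is a constant matrix times $Y$. Hence $Q=\mathcal L(I-\mathcal S\mathcal F)^{-1}\mathcal R$ for constant matrices $\mathcal L,\mathcal R$. As $\det(I-\mathcal S\mathcal F)=1$,

$$\det Q(t)=(-1)^N\det\begin{pmatrix}I-\mathcal S(t)\mathcal F&\mathcal R\\ \mathcal L&0\end{pmatrix}.$$

The last matrix is affine in $t_k$, with a coefficient of rank at most $M\operatorname{rank}(S_k)$. This rank bounds the degree of $\det Q$ in $t_k$. Applying the two polynomial inequalities in each variable gives

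$$1=|\det Q(t^0)|\le e^{M\gamma}(2D+1)^\ell\big(C(D+1)^{\ell/2}\varepsilon\big)^N .$$

Thus $M\gamma+O(\ln(2M))\ge N\ln(1/\varepsilon)$, which proves the lemma. □

The second lemma will bound, by duality, the size of a rank-one perturbation that assigns all $N$ eigenvalues.

**Lemma 3.2.** *Let $0\le p<1$, $q=1-p$ and $K>0$. Let $u_1,\dots,u_N$ be distinct, with $\operatorname{Re}u_j>0$ and $|u_j|\le2$. Suppose that $r(u)=\sum_j\beta_j/(u-u_j)$ satisfies*

$$h^p\,|r(-h+iy)|\le1\qquad\text{for all }h>0,\ |y|\le Kh^p .$$

*Then $\big|\sum_j\beta_j\big|\le\Gamma$, where $\Gamma=21Y\max\{1,Y/K\}$ and $Y=(8N)^q$.*

**Proof.** If $K>Y$, replacing $K$ by $Y$ preserves the hypothesis and $\Gamma$. So assume $K\le Y$. The closed set

$$E=\{u=-h+iy:\ h\ge0,\ |y|\,|u|^q\le Kh\}$$

contains $(-\infty,0]$. Its nonzero points have $h>0$ and $|y|\le Kh^p$. From $|u|\le|y|+h$ we obtain

$$|u\,r(u)|\le K+|u|^q\qquad(u\in E). \tag{3.3}$$

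On $\Omega=\mathbb C\setminus E$ define, with principal branches,

$$\Psi(u)=u\,(1+\pi u^q/K)^{-1/(2q)} .$$

We claim that $\operatorname{Re}\Psi>0$ on $\Omega$. By symmetry, let $\theta=\arg u\in[0,\pi)$. Put $x=\pi|u|^q/K$ and $\psi=\arg(1+xe^{iq\theta})\in[0,q\theta]$. Then $\arg\Psi=\theta-\psi/(2q)\ge0$, and $\psi>0$ if $\theta>0$. This settles the case $\theta\le\pi/2$.

Let $\theta=\pi/2+\delta$ with $0<\delta<\pi/2$. Then $u\notin E$ gives

$$x>\pi\tan\delta\ge\frac{2\delta}{\cos\delta}\ge\frac{\sin(2q\delta)}{\sin(q\theta-2q\delta)},$$

because $\sin(q(\pi/2-\delta))\ge q\cos\delta$. By the law of sines, $x=\sin\psi/\sin(q\theta-\psi)$, and this quotient increases with $\psi$. So $\psi>2q\delta$ and $\arg\Psi<\pi/2$, as claimed.

Consequently

$$B(u)=\prod_j\frac{\Psi(u)-\Psi(u_j)}{\Psi(u)+\overline{\Psi(u_j)}}$$

satisfies $|B|\le1$ on $\Omega$ and vanishes at every $u_j$. The function

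$$f(u)=\frac{u\,r(u)B(u)}{(K^{1/2}+u^{q/2})^2}$$

is analytic in $\Omega$ and tends to zero at infinity. The modulus of its denominator lies between $K+|u|^q$ and $2(K+|u|^q)$. By (3.3) and the maximum principle, $|f|\le1$ on $\Omega$.

Consider the circle $|u|^q=X$, where $X=Y+\pi Y^2/K$. Its radius is at least $8N$, so it encloses all $u_j$. At its points in $\Omega$,

$$|\Psi(u)|^{2q}\ge\frac{X^2}{1+\pi X/K}\ge Y^2,$$

so $|\Psi(u)|\ge8N$. Since $|\Psi(u_j)|\le|u_j|\le2$, we get $|B(u)|\ge(1-\frac1{2N})^N\ge\frac12$ there. Together with (3.3), this gives $|u\,r(u)|\le4(K+X)$ on the whole circle. By the residue theorem,

$$\Big|\sum_j\beta_j\Big|\le4(K+X)\le4(2+\pi)Y^2/K\le\Gamma .\qquad□$$

**Proof of Theorem 3.1.** (i) Scale so that $\lambda=1$. First let $p<1$, and take $\Gamma$ from Lemma 3.2 with $K=\kappa/2$. Consider the vectors

$$v(h,y)=\Big(\frac{h^p}{h+iy+u_j}\Big)_{j=1}^N,\qquad h>0,\quad|y|\le Kh^p .$$

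They span $\mathbb C^N$, because the $u_j$ are distinct. So their absolutely convex hull $\mathcal B$ is a neighbourhood of zero. Lemma 3.2 says that $|\beta^T\mathbf 1|\le\Gamma\sup_{h,y}|\beta^Tv(h,y)|$ for all $\beta\in\mathbb C^N$, where $\mathbf 1$ is the vector of ones. By separation, $\mathbf 1\in\Gamma\overline{\mathcal B}\subset2\Gamma\mathcal B$. Hence there are finitely many such pairs $(h_k,y_k)$ and a complex vector $\eta$ with

$$\sum_k\frac{\eta_k^2\,h_k^p}{h_k+iy_k+u_j}=1\quad(1\le j\le N),\qquad\|\eta\|_2^2\le2\Gamma. \tag{3.4}$$

Write $\eta\eta^T=E_1+iE_2$. The matrices $E_1,E_2$ are real symmetric, of rank at most $2$ and norm at most $2\Gamma$. Set

$$H_0=\operatorname{diag}(h_k),\quad H=I+H_0,\quad S_0=i\operatorname{diag}(y_k),\quad S_\nu=\frac{i\kappa}{8\Gamma}H_0^{p/2}E_\nu H_0^{p/2}\quad(\nu=1,2).$$

For $t\in[-1,1]^2$ and a unit vector $x$, Jensen's inequality gives

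$$|x^*S(t)x|\le\Big(\frac\kappa2+\frac\kappa4+\frac\kappa4\Big)x^*H_0^px\le\kappa\,(x^*Hx)^p.$$

So $H+S(t)\in\mathcal C_p$. At $t^0=(8\Gamma/\kappa)(i,-1)$,

$$H+S(t^0)+z_jI=\operatorname{diag}(h_k+iy_k+u_j)-H_0^{p/2}\eta\eta^TH_0^{p/2}.$$

By (3.4), this matrix is singular for every $j$.

Put $\xi=N^{1-p}/\kappa$. Then $|t_\nu^0|\le1344\,\xi\max\{1,16\xi\}$, and therefore

$$g(t_\nu^0)\le\ln(1+2|t_\nu^0|)\le2688\ln(1+\xi).$$

Lemma 3.1 proves (i) with $c_*=1/10752$. Since $\mathcal C_p\subset\mathcal C_1$, the case $p=1$ follows by letting $p\to1$.

(ii) Theorem 2.1(i) applies with $\tau=\sigma$ and gives $|w_j|=\rho_j$. For the lower bound, apply Lemma 3.1 to the single shift $z_j$, with the scalars $H=\lambda$, $S(t)=i\sigma t$ and $t^0=iu_j/\sigma$. Then $\gamma=g(t^0)=\ln(1/\rho_j)$. □

Combining Theorem 3.1 with Corollary 2.1 gives the complexity of the family.

**Corollary 3.1.** *For any $N$ distinct shifts in $[0,\lambda]$ and all sufficiently small $\varepsilon$,*

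$$m(\varepsilon)=\Theta\Big(\frac{N}{\ln(1+N^{1-p}/\kappa)}\,\ln\frac1\varepsilon\Big)$$

*with absolute constants. No other set of $N$ nonnegative shifts has a larger order. If $N^{1-p}\le\kappa$, this order is $\kappa N^p\ln(1/\varepsilon)$, and it is also the worst case over all complex shifts allowed in Corollary 2.1(ii).*

We add some remarks on these results.

- SHSS started at zero is (1.4) with $N=1$, $z_1=0$, $d\equiv1$, $a(w)=\lambda+\alpha-\alpha w/w_1$ and $c(w)=w/w_1$. For $p=0$, the first condition in (2.2) becomes $w_1\ge\sqrt{\alpha^2+\sigma^2}/(\alpha+\lambda)$, which is the bound in [2].
- For $N=1$, $\Phi$ does not depend on $p$. The order $p$ of $S$ relative to $H$ affects the worst-case cost only when several shifts are solved together.
- The lower bound allows arbitrarily large dimension and places no upper bound on $H$. It does not cover methods that read the entries of $S$ or solve systems involving $S$.
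- The absolute constants have not been optimized. For complex shifts with $N^{1-p}>\kappa$, a factor of order $\ln(1+N^{1-p}/\kappa)$ remains between the two bounds.

## 4. Examples

The following estimates are consequences of the theorems and refer to exact arithmetic. We report no numerical experiments, and rounding errors in (1.4) have not been analysed.

**Example 1.** Consider $-\nu\Delta f+\mathbf v\cdot\nabla f$ on a bounded domain with zero Dirichlet data, where $\operatorname{div}\mathbf v=0$ and $|\mathbf v|\le v_0$. Let $\mu$ be the first Dirichlet eigenvalue of $-\Delta$. Let $A$ be any conforming Galerkin matrix in an $L^2$-orthonormal basis; in another basis, the mass matrix replaces $I$. If the unit vector $x$ represents $f$, then

$$x^*Hx=\nu\|\nabla f\|_{L^2}^2\ge\nu\mu,\qquad|x^*Sx|\le v_0\|\nabla f\|_{L^2}.$$

So $A\in\mathcal C_{1/2}$ with $\lambda=\nu\mu$ and $\sigma=v_0\sqrt\mu$, and $\kappa=v_0/(\nu\sqrt\mu)$ is a Péclet number. By Corollary 2.1, $N$ nonnegative shifts need $O((\kappa\sqrt N+N)\ln(4/\varepsilon))$ symmetric reaction–diffusion solves, independently of the mesh. For $\kappa\ge1$, the standard estimate for $N$ separate CGW runs is $O(\kappa N\ln(4/\varepsilon))$.

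**Example 2.** Let $\lambda_{\min}(H)\ge1$ and $\|S\|_2\le1000$, and take any $250$ distinct shifts in $[0,1]$. Then $U\le500$, so Theorem 3.1(ii) applies. By (2.4), one factorization and $15\,202$ steps solve all $250$ systems to accuracy $10^{-6}$, however large $\|H\|_2$ is. As $\varepsilon\to0$, the optimal worst-case counts for the separate systems add up to at least $125$ times the count for this single run.
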